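\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\hp}{\hat{\mathrm{p}}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\R}{\mathsf{R}}

\title{On a Confidence Bound for the Histogram Estimate\\
of Differential Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The differential entropy of a Lipschitz continuous density on the unit cube
can be estimated from a histogram, and Pichler, Piantanida, and Koliander
proved an explicit finite-sample confidence bound for this estimate. We give a
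short proof of their theorem, with the same hypotheses and constants. The bias
of the estimate is the expected logarithm of the ratio between the density and
the histogram at a sample point. Jensen's inequality bounds it from above in
terms of a Riemann sum and from below in terms of the number of bins. The
fluctuation around the mean is handled, as usual, by McDiarmid's inequality.
The argument also removes a logarithmic factor from the bound and the
restriction on the bin width.

\section{Introduction}

A common way to estimate the differential entropy of a probability density
function (pdf) is to sort the samples into bins and to compute the entropy of
the resulting histogram. Pichler, Piantanida, and Koliander~\cite{PPK} studied
when an entropy estimate comes with a guarantee at a fixed sample size. After
showing that some assumption on the pdf is unavoidable, they established their
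main theorem \cite[Th.~3]{PPK}: if the pdf has a known bounded support and a
known Lipschitz constant, then the histogram estimate obeys a confidence bound
in which every constant is explicit. This note is concerned with the proof of
that theorem.

\subsection{Our Contribution}

\begin{itemize}
\item We prove \cite[Th.~3]{PPK}, restated as Theorem~\ref{thm:main} in
Section~\ref{sec:lipschitz}, in full. The simplification lies in
Lemma~\ref{lem:bias}, which bounds the entire bias using only the means of one
random variable and of its reciprocal. No result about entropy is quoted. The
only outside tools are the inequalities of Jensen and McDiarmid.

\item Without further work, the proof yields a smaller error bound, valid for
every bin width (Remark~\ref{rmk:stronger}), and a version for arbitrary
bounded pdfs on the cube (Remark~\ref{rmk:riemann}).
\end{itemize}

\subsection{Previous Work}

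The only earlier proof of Theorem~\ref{thm:main} that we know of is the one in
\cite[App.~A]{PPK}. It introduces the pdf obtained by averaging over each bin,
and separates a sampling error from a quantization error. For the sampling
error it quotes two results on discrete entropy, the bias bound of Paninski
\cite[Prop.~1]{Paninski} and the concentration bound that Antos and
Kontoyiannis~\cite{AK} derived from McDiarmid's inequality. The quantization
error takes six lemmas \cite[Lem.~5--10]{PPK}. These provide a uniform
approximation of the pdf by its bin averages, a bound on the maximum of a
Lipschitz pdf, a modulus of continuity for $x\log x$, and a rescaling argument
that combines the three. Our Lemma~\ref{lem:bias} replaces these six lemmas
together with Paninski's bound. The concentration step is not new:
Lemma~\ref{lem:conc} and its method are due to~\cite{AK}, and we include the
proof for completeness.

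Several ideas behind Lemma~\ref{lem:bias} have precedents. Writing an entropy
estimate as a sample average of the negative logarithm of a density estimate
is classical; see \cite{AL,HM} and the survey~\cite{Beirlant}. The term
$\log(1+(M^K-1)/N)$ is Paninski's, who obtained it by comparing relative
entropy with $\chi^2$-divergence, which is also an instance of Jensen's
inequality. Closest in method is the analysis of the nearest neighbor
estimator by Jiao, Gao, and Han \cite[Sec.~2]{JGH}. They reduce the bias to the
expected logarithm of a density ratio at a sample point, and in one direction
they use $\log y\le y-1$ so that the pdf cancels, as it does
in~\eqref{eq:lower} below. In the other direction they need a maximal
inequality. For the histogram, we find that a Riemann sum is enough.

The quantization error has also been studied by itself. It equals the relative
entropy between the pdf and its bin averages, which Kostina~\cite{Kostina}
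bounds through the gradient of the logarithm of the pdf, and Daniels et
al.~\cite{Daniels} through the peaks of the pdf within the bins. Han, Jiao,
Weissman, and Wu~\cite{HJWW} determine minimax rates over Lipschitz balls, with
unspecified constants. Their bound on the entropy change under kernel smoothing
has no logarithmic factor, and they discuss binning as well, so we do not claim
a new rate of convergence.

\section{The Bound for Lipschitz Densities}
\label{sec:lipschitz}

Logarithms are natural and $0\log 0=0$. Let $\p$ be a pdf on $\RR^K$ that is
supported on $\mathcal{X}:=[0,1]^K$ and satisfies, for some $L>0$,
\[
  |\p(x)-\p(y)|\le L\|x-y\|_1 \qquad\text{for all } x,y\in\RR^K .
\]
As $\p$ is bounded and has bounded support, $\p\log\p$ is integrable, so the
differential entropy $\h(\p):=-\int \p(x)\log\p(x)\dd x$ is finite.

Let $\X_1,\dots,\X_N$ be independent samples from $\p$. For $M\in\NN$, divide
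$[0,1)^K$ into $M^K$ half-open cubes of side length $1/M$, called bins. Each
bin has volume $M^{-K}$ and $\ell_1$-diameter $K/M$. After discarding a null
event, every $\X_n$ lies in a bin and satisfies $\p(\X_n)>0$. With $N_B$
denoting the number of samples in the bin $B$, the estimate considered
in~\cite{PPK} is
\begin{equation}
  \label{eq:estimator}
  \hat h:=-\sum_B \frac{N_B}{N}\log\frac{N_B}{N}-K\log M .
\end{equation}
The theorem is phrased in terms of
\[
  \eta(K,L):=\frac1K\left(\frac{2(K+1)!}{L}\right)^{\frac1{K+1}}
  \qquad\text{and}\qquad
  \alpha:=\frac{\sqrt{\e^2+4}-\e}{2\e}.
\]

\begin{theorem}[{\cite[Th.~3]{PPK}}]
  \label{thm:main}
  Let $\delta\in(0,1)$ and $M\ge\frac{1}{\alpha\eta(K,L)}$. Then the inequality
  \begin{subequations}
  \label{eq:main}
  \begin{align}
    |\hat h-\h(\p)|
    &\le \frac{LK}{2M}\log\big(M\eta(K,L)\big) \label{eq:main:a}\\
    &\quad+\sqrt{\frac2N\log\frac2\delta}\,\log N \label{eq:main:b}\\
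    &\quad+\log\left(1+\frac{M^K-1}{N}\right) \label{eq:main:c}
  \end{align}
  \end{subequations}
  holds with probability greater than $1-\delta$.
\end{theorem}

Appendix~\ref{sec:proof} contains the complete proof.

\begin{remark}
  \label{rmk:stronger}
  Lemmas~\ref{lem:bias} and~\ref{lem:conc} place no condition on $M$. Together
  they show that for all $M,N\in\NN$, with probability at least $1-\delta$,
  \begin{equation}
    \label{eq:stronger}
    |\hat h-\h(\p)|\le
    \log\max\left\{1+\frac{LK}{M},\,1+\frac{M^K-1}{N}\right\}
    +\sqrt{\frac2N\log\frac2\delta}\,\log N .
  \end{equation}
  Compared with~\eqref{eq:main}, the quantization term has order $1/M$ instead
  of $(\log M)/M$, and only the larger of the two bias terms appears.
\end{remark}

\begin{remark}
  \label{rmk:riemann}
  Beyond making $\p$ bounded, the Lipschitz condition serves only to estimate
  the upper Riemann sum $U:=M^{-K}\sum_B\sup_B\p$ in~\eqref{eq:upper}.
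  Hence~\eqref{eq:stronger} holds for every bounded pdf on $\mathcal{X}$, with
  $U$ in place of $1+LK/M$. For example, if $\beta>0$ and
  $|\p(x)-\p(y)|\le L\|x-y\|_1^\beta$ whenever $x$ and $y$ share a bin, then
  $U\le 1+L(K/M)^\beta$.
\end{remark}

\section{Discussion and Perspectives}

Comparing two entropies through the difference of the pdfs runs into the
unbounded slope of $x\log x$ at zero. This is the origin of the logarithm
in~\eqref{eq:main:a} and of much of the work in~\cite{PPK}. The ratio of the
pdf and the histogram at a sample point avoids the problem, because its
denominator cancels whichever way the ratio is taken. A bin count in the
denominator cancels when we sum over the samples in that bin, and a value of
$\p$ in the denominator cancels when we integrate against $\p$.

We have left the term~\eqref{eq:main:b} as it was. It makes no use of the
regularity of $\p$, and it is the natural place to look for a further
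improvement with explicit constants.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Write $b:=\E[\hat h]-\h(\p)$ for the bias, so that
\begin{equation}
  \label{eq:split}
  |\hat h-\h(\p)|\le |b|+\big|\hat h-\E[\hat h]\big| .
\end{equation}
We bound the two terms in turn and then compare the result
with~\eqref{eq:main}.

\begin{lemma}
  \label{lem:bias}
  For all $M,N\in\NN$,
  \[
    -\log\left(1+\frac{M^K-1}{N}\right)\le b\le\log\left(1+\frac{LK}{M}\right).
  \]
\end{lemma}

\begin{proof}
  Let $\hp$ be the histogram, equal to $M^KN_B/N$ on the bin $B$, and put
  $\R_n:=\p(\X_n)/\hp(\X_n)$. By~\eqref{eq:estimator},
  $\hat h=-\frac1N\sum_n\log\hp(\X_n)$, while $\h(\p)=-\E[\log\p(\X_1)]$. By
  symmetry among the samples, $b=\E[\log\R_1]$, and Jensen's inequality gives
  \[
    -\log\E[1/\R_1]\le b\le\log\E[\R_1].
  \]

  An occupied bin $B$ contributes $N_B$ terms to $\sum_n\R_n/N$, each at most
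  $M^{-K}\sup_B\p/N_B$. Since $\sup_B\p\le\p(x)+LK/M$ for every $x\in B$,
  \begin{equation}
    \label{eq:upper}
    \frac1N\sum_{n=1}^N\R_n
    \le\sum_B M^{-K}\sup_B\p
    \le\int_{\mathcal{X}}\Big(\p(x)+\frac{LK}{M}\Big)\dd x
    =1+\frac{LK}{M}.
  \end{equation}
  The left side has mean $\E[\R_1]$, which proves the upper bound.

  Let $P_B:=\Prob\{\X_1\in B\}$. Given $\X_1=x\in B$, the count $N_B$ has mean
  $1+(N-1)P_B$. The lower bound therefore follows from
  \begin{equation}
    \label{eq:lower}
    \begin{aligned}
    \E[1/\R_1]
    &=\sum_B\int_{B\cap\{\p>0\}}
      \frac{M^K\big(1+(N-1)P_B\big)}{N\,\p(x)}\,\p(x)\dd x\\
    &\le\sum_B\frac{1+(N-1)P_B}{N}
    =1+\frac{M^K-1}{N},
    \end{aligned}
  \end{equation}
  where we used that there are $M^K$ bins, each of volume $M^{-K}$.
\end{proof}

For the second term in~\eqref{eq:split} we recall McDiarmid's inequality
\cite[Lem.~1.2]{McDiarmid}. If $F$ is a measurable real function of $N$
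independent random variables, and altering any one of them changes $F$ by at
most $c>0$, then $\Prob\{|F-\E[F]|\ge t\}\le2\exp(-2t^2/(Nc^2))$ for all $t>0$.

\begin{lemma}[{\cite{AK}}]
  \label{lem:conc}
  For $N=1$, the estimate $\hat h$ is constant. For $N\ge2$ and $t>0$,
  \[
    \Prob\big\{|\hat h-\E[\hat h]|\ge t\big\}
    \le2\exp\left(-\frac{Nt^2}{2(\log N)^2}\right).
  \]
\end{lemma}

\begin{proof}
  We have $\hat h=\log(N/M^K)-S/N$ with $S:=\sum_BN_B\log N_B$, and $S=0$ if
  $N=1$. For $N\ge2$, fix all samples but one. Adding the remaining sample to
  an empty bin leaves $S$ unchanged. Adding it to a bin that holds $m$ samples,
  $1\le m\le N-1$, increases $S$ by
  \[
    \log\Big((m+1)\big(1+\tfrac1m\big)^m\Big)\le2\log(m+1)\le2\log N,
  \]
  because the binomial expansion of $(1+1/m)^m$ has $m+1$ terms, none larger
  than~$1$. Wherever that sample falls, the increase thus lies in
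  $[0,2\log N]$, and McDiarmid's inequality applies to $\hat h$ with
  $c=2(\log N)/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Call the three terms on the right of~\eqref{eq:main} $T_1$, $T_2$, and $T_3$,
  in that order. Since
  \[
    M\eta(K,L)\ge\frac1\alpha=\frac{\e\,(\sqrt{\e^2+4}+\e)}{2}>\e^2,
  \]
  we have $T_1>LK/M>\log(1+LK/M)$, so $|b|<T_1+T_3$ by Lemma~\ref{lem:bias}.
  This settles the case $N=1$, where $\hat h$ is constant. For $N\ge2$, put
  $t:=T_1+T_2+T_3-|b|>T_2$. By~\eqref{eq:split} and Lemma~\ref{lem:conc}, the
  probability that~\eqref{eq:main} fails is at most
  \[
    2\exp\left(-\frac{Nt^2}{2(\log N)^2}\right)
    <2\exp\left(-\frac{NT_2^2}{2(\log N)^2}\right)=\delta. \qedhere
  \]
\end{proof}

\end{document}
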